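# Sharp limits of penalization and regularization for pseudo-monotone variational inequalities with extended-valued functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalization-regularization method of Djafari Rouhani, Khan and Raciti needs no relation between its parameters when the convex functional in the variational inequality is continuous. For bounded pseudo-monotone maps in a separable Hilbert space, we give necessary and sufficient conditions for the method to have only correct weak limits when the functional is merely lower semicontinuous. With finite-dimensional Mosco approximations, one sequence of penalty parameters can serve all functionals if and only if the constraint set is boundedly compact. For finite elements and planar weighted Dirichlet integrals whose coefficient grows at most like $\log^\gamma(1/|x|)$ near the line $x=0$, every null sequence of penalty parameters works if $\gamma\le2$. If $\gamma>2$, each such sequence gives wrong limits for some coefficient.

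**Keywords** Variational inequalities · Penalization · Pseudo-monotone · Mosco convergence · Lavrentiev gap

## 1 Introduction

Throughout, $\mathcal H$ is a real separable Hilbert space with closed unit ball $B$, the set $\Omega\subset\mathcal H$ is closed and convex, and $F:\mathcal H\rightrightarrows\mathcal H$ is a bounded pseudo-monotone map. The functional $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and its domain $D$ meets $\Omega$.

We consider the problem of finding $y\in\Omega$ and $w\in F(y)$ with

$$\langle w,x-y\rangle\ge\varphi(y)-\varphi(x),\quad\forall x\in\Omega\cap D.\tag{1}$$

Its solution set is written $S(F,\varphi,\Omega)$. Given perturbed data $(F_n,\varphi_n,\Omega_n)$ and positive null sequences $(\epsilon_n)$, $(\beta_n)$, the method of Ref. [10] seeks $x_n\in\operatorname{dom}\varphi_n$ and $\bar w_n\in F_n(x_n)$ with

$$\langle\bar w_n+\epsilon_nx_n+\beta_n^{-1}\Lambda_n(x_n),z-x_n\rangle\ge\varphi_n(x_n)-\varphi_n(z),\quad\forall z\in\mathcal H.\tag{2}$$

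Here $\Lambda_n=I-P_n$, and $P_n$ is the projection onto $\Omega_n$. We call $(\beta_n)$ a *penalty rule*.

Problem (1) is posed in Ref. [10] for extended-valued $\varphi$, but the convergence theorem there assumes that $\varphi$ is continuous. It also assumes that there is a bounded sequence $z_n\in\Omega_n\cap\operatorname{dom}\varphi_n$ with

$$\langle w,x-z_n\rangle\ge\varphi_n(z_n)-\varphi_n(x),\quad\forall x\in\mathcal H,\ w\in F_n(x).\tag{3}$$

(The original condition has a further term $k_2\|x\|$ on the right, and the proof uses $k_2\ge0$.) If $\Omega_n\to\Omega$ in Mosco's sense, the weak cluster points of $(x_n)$ then solve (1), whatever the rates at which the parameters vanish. Condition (3) serves only to obtain existence and boundedness of $(x_n)$. It is restrictive: for $F_n(x)=x-f$ and $\varphi_n=0$ it forces $f\in\Omega_n$.

We determine how far the continuity of $\varphi$ can be relaxed. Under (3), it can be dropped altogether if and only if $\epsilon_n/\beta_n$ is bounded (Theorem 3.1). Without (3), we call the method *consistent* if all its weak cluster points solve (1), for every admissible $F$, and we prove the following.

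- A given rule is consistent for all Mosco approximations of $\Omega$ if and only if $\Omega\cap\overline D$ is a point or $0\in\operatorname{int}(D-Q)$ for some polytope $Q\subset\Omega$ (Theorem 3.2).
- Suppose that $\Omega$ is bounded and $\Omega\cap D$ has more than one point. Consistency for all approximations with Hausdorff error at most $\sigma_n$ holds if and only if $0\in\operatorname{int}(D-\Omega)$ or $\sigma_n^2/\beta_n\to0$ (Theorem 3.3).
- For a fixed finite-dimensional Mosco approximation, each $\varphi$ has a consistent rule. A rule common to all $\varphi$ exists if and only if $\Omega$ is boundedly compact (Theorem 3.4).
- The last obstruction already occurs for linear elliptic equations on a square. For finite elements and coefficients with a prescribed doubling bound, an integral test decides whether every rule works or no rule works for the whole class (Theorem 3.5). This is our main example.

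Penalty methods for multi-valued monotone maps are treated in Ref. [1], and later results on regularization of pseudo-monotone problems are in Ref. [6]. The recent penalty and Mosco convergence results of Ref. [12] also assume a real-valued functional. Convergence of sums of convex functions under qualification conditions is classical, see Refs. [2,13], and see Refs. [14,16] for its role in variational inequalities. The condition $\sigma_n^2/\beta_n\to0$ is the analogue of a familiar rule in Tikhonov regularization [11]. Our sufficiency proofs adapt these standard arguments. The contribution lies in the necessity statements and the examples.

The category argument in Theorem 3.4 is in the spirit of Shapiro [17]. Theorem 3.5 builds on the work of Zhikov on density of smooth functions in weighted spaces [18,19], and on the Cantor set geometry of Balci, Diening and Surnachev [4]. A Lavrentiev gap alone does not prove that theorem, because a slow enough penalty rule overcomes any single gap. Related penalties, different from (2), were introduced for this purpose in Refs. [5,8]. We construct a gap that survives a prescribed rule. Babuška and Osborn [3] showed that bounded rough coefficients can make finite elements converge arbitrarily slowly. In our example the limit itself is wrong.

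Section 2 contains the tools. The theorems are stated and proved in Sect. 3.

## 2 Preliminaries

We use the notion of Browder and Hess [7], in the form appropriate to bounded maps.

**Definition 2.1** A map $F:\mathcal H\rightrightarrows\mathcal H$ is *bounded pseudo-monotone* if it sends bounded sets to bounded sets and satisfies the following.

(C$_1$) Its values are nonempty, closed and convex.

(C$_2$) If $x_n\rightharpoonup x$, $w_n\in F(x_n)$ and $\limsup\langle w_n,x_n-x\rangle\le0$, then each $y\in\mathcal H$ admits $w(y)\in F(x)$ with $\liminf\langle w_n,x_n-y\rangle\ge\langle w(y),x-y\rangle$.

**Lemma 2.1** *Let $x_n\rightharpoonup x\in\Omega$ and $w_n\in F(x_n)$. If*

$$\limsup_{n\to\infty}\,[\varphi(x_n)+\langle w_n,x_n-u\rangle]\le\varphi(u),\quad\forall u\in\Omega\cap D,\tag{4}$$

*then $x\in S(F,\varphi,\Omega)$.*

*Proof* We may assume that $w_n\rightharpoonup w$. Any one $u$ in (4) shows that $x\in D$. Taking $u=x$ gives $\limsup\langle w_n,x_n-x\rangle\le0$, and (C$_2$) with $y=x$ shows that this pairing tends to zero. Hence $\langle w_n,x_n-y\rangle\to\langle w,x-y\rangle$ for every $y$. By (C$_2$), (C$_1$) and separation, $w\in F(x)$. Now (4) gives (1). □

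Put

$$G(x)=\varphi(x)+\tfrac14\|x\|^2,\qquad D_r=\{x:G(x)\le r\}.$$

The functional $G$ is bounded below. The sets $D_r$ are convex and weakly compact, and their union is $D$. The first two parts of the next lemma are the usual Robinson–Ursescu and Rådström arguments.

**Lemma 2.2** *Let $C$ be nonempty, closed and convex.*

(a) *If $0\in\operatorname{int}(D-C)$, then $\eta B\subset D_r-(C\cap rB)$ for some $r,\eta>0$.*

(b) *If $\eta B\subset C+\eta'B$ with $0\le\eta'<\eta$, then $(\eta-\eta')B\subset C$.*

(c) *If $C$ is bounded and $0\notin\operatorname{int}(D-C)$, then for all $r,\eta>0$ there is a unit vector $v$ with $\langle v,x-q\rangle\le\eta$ for $x\in D_r$, $q\in C$.*

*Proof* The closed convex sets $D_r-(C\cap rB)$ increase to $D-C$. In (a), Baire's theorem shows that one of them contains a ball, with center $a$ say. A later one also contains $-ta$ for some $t>0$, and hence a ball about $0$. Part (b) follows by comparing support functions. For (c), separate the closed convex set $D_r-C$ from a point of $\eta B$ outside it. □

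We also need two published results. The second is Lipschitz truncation with zero boundary values.

**Theorem 2.1** [15] *Two proper lower semicontinuous convex functionals on $\mathcal H$ with the same proximal map differ by a constant.*

**Theorem 2.2** (see Ref. [9]) *Let $U$ be an open square and $u\in H_0^1(U)$. There are a nonnegative $g\in L^2(U)$ and a constant $c$ such that, for every $\lambda>0$, some Lipschitz function $u_\lambda$ vanishing on $\partial U$ satisfies $|\nabla u_\lambda|\le c\lambda$ a.e. and $\nabla u_\lambda=\nabla u$ a.e. on $\{g\le\lambda\}$.*

## 3 Main results

The exact and perturbed data are related as follows.

(A$_1$) The nonempty closed convex sets $\Omega_n$ converge to $\Omega$ in Mosco's sense. That is, weak cluster points of sequences $u_n\in\Omega_n$ lie in $\Omega$, and $d_n(u):=\operatorname{dist}(u,\Omega_n)\to0$ for each $u\in\Omega$.

(A$_2$) The Hausdorff distance between $F_n(x)$ and $F(x)$ tends to zero uniformly on bounded sets.

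(A$_3$) Each $\varphi_n$ is convex and lower semicontinuous with domain $D$, and $\varphi_n-\varphi\to0$ uniformly on bounded subsets of $D$.

(A$_4$) The map $F$ is bounded pseudo-monotone.

Given $\varphi$ and a sequence satisfying (A$_1$), a rule $(\beta_n)$ is **consistent** if, for all $F,F_n,\varphi_n$ satisfying (A$_2$)–(A$_4$) and all positive $\epsilon_n\to0$, every weak limit of a subsequence of solutions of (2) belongs to $S(F,\varphi,\Omega)$. This notion does not assert existence or boundedness of solutions. In all our counterexamples the solutions exist, are unique and have cluster points.

Subsequences are not relabeled, and $c$ denotes constants. Set

$$\Phi_n=\varphi+\frac{d_n^2}{2\beta_n}.$$

Let $(x_n)$ be a bounded sequence of solutions of (2). By (A$_2$) there are $w_n\in F(x_n)$ with $w_n-\bar w_n\to0$. Thus, uniformly for $z$ in bounded subsets of $D$,

$$\varphi(x_n)+\langle w_n,x_n-z\rangle\le\varphi(z)+\beta_n^{-1}\langle\Lambda_n(x_n),z-x_n\rangle+o(1).\tag{5}$$

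Since $\Lambda_n$ is the gradient of the convex function $d_n^2/2$, it follows that

$$\Phi_n(x_n)+\langle w_n,x_n-z\rangle\le\Phi_n(z)+o(1).\tag{6}$$

By the *model problem* with datum $f\in\mathcal H$ we mean $F_n(x)=F(x)=x-f$ and $\varphi_n=\varphi$, with arbitrary positive $\epsilon_n\to0$. In this case $x_n$ is the unique minimizer of $\frac{1+\epsilon_n}2\|x\|^2-\langle f,x\rangle+\Phi_n(x)$. Therefore, for $z$ in a fixed bounded set,

$$G(x_n)+\frac{d_n(x_n)^2}{2\beta_n}\le\Phi_n(z)+c.\tag{7}$$

We begin with the setting of Ref. [10].

**Theorem 3.1** *For positive null sequences $(\epsilon_n)$ and $(\beta_n)$, the following are equivalent.*

(i) *The sequence $(\epsilon_n/\beta_n)$ is bounded.*

(ii) *For every $\mathcal H$ and all data satisfying* (A$_1$)–(A$_4$) *and* (3), *every sequence of solutions of* (2) *is bounded and has all its weak cluster points in $S(F,\varphi,\Omega)$.*

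*Proof* Take $z=z_n$ in (2). Using (3) and $\langle\Lambda_n(x_n),x_n-z_n\rangle\ge d_n(x_n)^2$, we get

$$\beta_n^{-1}d_n(x_n)^2\le\epsilon_n\langle x_n,z_n-x_n\rangle\le\tfrac14\epsilon_n\|z_n\|^2.$$

So $\|x_n\|\le\|z_n\|$, and the weak cluster points lie in $\Omega$. Under (i), the vectors $\beta_n^{-1}\Lambda_n(x_n)$ are bounded. For $u\in\Omega$ we then have

$$\beta_n^{-1}\langle\Lambda_n(x_n),u-x_n\rangle\le\beta_n^{-1}\langle\Lambda_n(x_n),u-P_nu\rangle\le c\,d_n(u)\to0.$$

Now (5) and Lemma 2.1 give (ii).

Conversely, suppose that $\epsilon_n/\beta_n\to\infty$ along a subsequence. Choose $\sigma_n\to0$ in $[0,1]$ with $\epsilon_n\sigma_n^2/\beta_n\to\infty$ along it. In $\mathbb R^3$, let $\Omega=\{\xi_3=0\}$, let $\varphi_n=\varphi$ be the indicator function of $\Omega$, and put

$$F_n(\xi)=F(\xi)=(-\xi_2,\xi_1-1,0),\qquad\Omega_n=\big(0,\sigma_n,\sqrt{1-\sigma_n^2}\big)^\perp.$$

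The map $F$ is affine and monotone. The only solution of (1) is $(1,0,0)$, and (3) holds with $z_n=(1,0,0)$. Solving (2) gives

$$x_n=\frac{(1,\epsilon_n,0)}{1+\epsilon_n^2+\epsilon_n\sigma_n^2/\beta_n},$$

which tends to $0$ along the subsequence. □

From now on (3) is not assumed.

**Lemma 3.1** *Assume* (A$_1$). *A rule is consistent if every $u\in\Omega\cap D$ admits a sequence with*

$$u_n\to u,\qquad\limsup\Phi_n(u_n)\le\varphi(u).\tag{8}$$

*This holds for every rule if some bounded closed convex $C\subset\Omega$ satisfies $0\in\operatorname{int}(D-C)$ and $\sup_Cd_n\to0$.*

*Proof* Let $x_n\rightharpoonup x$ be solutions, and take $z=u_n$ in (6). Then $\Phi_n(x_n)$ is bounded above. Since $\varphi$ is bounded below on bounded sets, $d_n(x_n)\to0$, so $x\in\Omega$. The same inequality gives (4), and Lemma 2.1 applies.

For the second assertion, take $\eta B\subset D_r-C$ by Lemma 2.2(a). For a large fixed $R$, the sets $C_n=\Omega_n\cap RB$ eventually satisfy $C\subset C_n+\frac\eta2B$. By Lemma 2.2(b), $\frac\eta2B\subset D_r-C_n$.

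Given $u\in\Omega\cap D$, put $t_n=\sqrt{d_n(u)}+1/n$. For large $n$ we can write
$$(1-t_n)(P_nu-u)/t_n=a_n-q_n,\qquad a_n\in D_r,\ q_n\in C_n.$$
Then

$$u_n:=(1-t_n)u+t_na_n=(1-t_n)P_nu+t_nq_n\in\Omega_n.$$

We have $u_n\to u$ and $\Phi_n(u_n)\le(1-t_n)\varphi(u)+t_nr$. □

A *polytope* is the convex hull of a nonempty finite set.

**Theorem 3.2** *Fix $\varphi$, $\Omega$ and any rule $(\beta_n)$. The rule is consistent for every sequence satisfying* (A$_1$) *if and only if one of the following holds.*

(i) *$\Omega\cap\overline D$ is a single point.*

(ii) *$0\in\operatorname{int}(D-Q)$ for some polytope $Q\subset\Omega$.*

*If* (ii) *fails, then for each $p\in\Omega\cap\overline D$ there are polytopes $\Omega_n$ satisfying* (A$_1$) *such that, in the model problem, $x_n\to p$ in norm for every datum $f$.*

*Proof* Under (ii), convexity of $d_n$ gives $\sup_Qd_n\to0$, and Lemma 3.1 applies. Under (i), the single point $u$ belongs to $D$ and solves (1). For bounded solutions, (6) gives $d_n(x_n)^2\le d_n(u)^2+c\beta_n\to0$. Their weak cluster points therefore lie in $\Omega\cap\overline D=\{u\}$.

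Suppose that (ii) fails, and fix $p\in\Omega\cap\overline D$. By repeating terms of a sequence in $D$ that converges to $p$, choose $p_n\in D$ with $p_n\to p$ and $\beta_n\varphi(p_n)\to0$. Put

$$m_n=1+|\varphi(p_n)|+\frac{\|p_n-p\|^2}{2\beta_n},\qquad\sigma_n=(\beta_nm_n)^{1/4}.$$

Then $\sigma_n\to0$. Choose increasing finite sets $Z_n\subset\Omega$ that contain $p$, have dense union, and grow so slowly that $\sigma_n\operatorname{diam}Z_n\to0$. Let $Q_n=\operatorname{conv}Z_n$. Lemma 2.2(c) gives unit vectors $v_n$ with

$$\langle v_n,x-q\rangle\le\sigma_n^2,\quad\forall x\in D_{m_n+n},\ q\in Q_n.$$

Define

$$\Omega_n=\operatorname{conv}\{q+\sigma_n\|q-p\|v_n:q\in Z_n\}.$$

The Hausdorff distance between $\Omega_n$ and $Q_n$ tends to zero, so (A$_1$) holds.

Since $p\in\Omega_n$, we have $\Phi_n(p_n)\le m_n$. For any datum $f$, (7) shows that $x_n\in D_{m_n+n}$ for large $n$ and that $d_n(x_n)\le c\sigma_n^2$. By convexity of the norm, $P_nx_n=q_n+\sigma_ns_nv_n$ with $q_n\in Q_n$ and $s_n\ge\|q_n-p\|$. Hence

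$$\sigma_ns_n=\langle v_n,P_nx_n-x_n\rangle+\langle v_n,x_n-q_n\rangle\le c\sigma_n^2.$$

Thus $s_n\to0$, $q_n\to p$ and $x_n\to p$.

If (i) also fails, take $u\in\Omega\cap D$ and $p\in\Omega\cap\overline D$ with $p\ne u$. For $f=p+t(u-p)$ with $t$ large, testing (1) with $u$ shows that $p$ is not a solution. □

Interior points of $\Omega$ do not ensure consistency. For instance, if $\Omega=\mathcal H$ and $D$ is a closed subspace, then (ii) holds exactly when $D$ has finite codimension. Letting $\Omega$ vary gives the exact replacement for continuity of $\varphi$, which is a rotundity property of its domain.

**Corollary 3.1** *Fix $\varphi$ and a rule. The rule is consistent for every $\Omega$ meeting $D$ and every Mosco approximation of $\Omega$ if and only if*

$$\tfrac12(u+p)\in\operatorname{int}D\quad\text{whenever }u\in D,\ p\in\overline D,\ p\ne u.$$

*Proof* Under this condition, either $\Omega\cap\overline D$ is a point or $\Omega$ meets $\operatorname{int}D$. In both cases Theorem 3.2 applies.

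Conversely, take $\Omega=[u,p]$. Theorem 3.2 and Lemma 2.2(a) give $3\eta B\subset D_r-[u,p]$ for some $r,\eta>0$. Choose $p'\in D$ with $\|p-p'\|\le\eta$. By Lemma 2.2(b), $2\eta B\subset D_r-[u,p']$. Consequently

$$u+p+\eta B\subset u+p'+2\eta B\subset D+[u,p']\subset2D.\qquad\square$$

When an error level is known, only two regimes occur.

**Theorem 3.3** *Let $\Omega$ be bounded, let $\Omega\cap D$ contain two distinct points, and let $0<\sigma_n\to0$. A rule is consistent for all closed convex $\Omega_n$ within Hausdorff distance $\sigma_n$ of $\Omega$ if and only if*

$$0\in\operatorname{int}(D-\Omega)\qquad\text{or}\qquad\sigma_n^2/\beta_n\to0.$$

*Proof* Sufficiency follows from Lemma 3.1, with $C=\Omega$ in the first case and $u_n=u$ in the second.

Suppose that both conditions fail. There is $\lambda>0$ such that $t_n:=\sqrt{\lambda\beta_n}\le\sigma_n$ along a subsequence. We work along it and put $\Omega_n=\Omega$ at the other indices. Choose a continuous affine function $g$ that is nonconstant on $\Omega\cap D$ and satisfies $0\le g\le1$ on $\Omega$. By Lemma 2.2(c), choose unit vectors $v_n$ with $\langle v_n,x-q\rangle\le t_n^2$ for $x\in D_n$, $q\in\Omega$. The sets

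$$\Omega_n=\{q+t_ng(q)v_n:q\in\Omega\}$$

are convex, weakly compact and within distance $\sigma_n$ of $\Omega$. Moreover, $\Phi_n\le\varphi+\lambda g^2/2$ on $\Omega$.

In the model problem, (7) confines $(x_n)$ to a fixed set $D_r$ and gives $d_n(x_n)\to0$. Pass to a subsequence with $x_n\rightharpoonup x\in\Omega$, and write $P_nx_n=q_n+t_ng(q_n)v_n$ with $q_n\in\Omega$. Then $q_n\rightharpoonup x$ and, for large $n$,
$$t_ng(q_n)\le d_n(x_n)+t_n^2.$$
Therefore $\liminf\Phi_n(x_n)\ge\varphi(x)+\lambda g(x)^2/2$. It follows that $x$ minimizes

$$\tfrac12\|\cdot-f\|^2+\varphi+\tfrac\lambda2g^2\quad\text{over }\Omega.$$

The solution of (1) minimizes the same expression without the last term. As $g^2$ is nonconstant on $\Omega\cap D$, Theorem 2.1 shows that the two minimizers differ for some $f$. □

So far the bad sets were chosen after the rule. We now fix the sets first and allow the rule to depend on them. Recall that $\Omega$ is *boundedly compact* if every set $\Omega\cap rB$ is compact.

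**Theorem 3.4** *Let $(\Omega_n)$ satisfy* (A$_1$).

(a) *For each $\varphi$ there is a consistent rule.*

(b) *Suppose that each $\Omega_n$ is finite-dimensional. There is one rule that is consistent for every $\varphi$ whose domain meets $\Omega$ if and only if $\Omega$ is boundedly compact.*

*Proof* For (a), choose $u^j\in\Omega\cap D$ so that the pairs $(u^j,\varphi(u^j))$ are dense in the graph of $\varphi$ over $\Omega\cap D$. With $e_{n,j}=d_n(u^j)$, put

$$\beta_n=\frac1n+\sum_{j\ge1}2^{-j}\min\{1,e_{n,j}\}.$$

Then $\beta_n\to0$ and $e_{n,j}^2/\beta_n\to0$ for each $j$. A diagonal argument gives (8).

If $\Omega$ is boundedly compact, the $1$-Lipschitz functions $d_n$ tend to zero uniformly on each $\Omega\cap jB$. Use the same formula with $e_{n,j}=\sup_{\Omega\cap jB}d_n$, read as $0$ if the set is empty. Then (8) holds with $u_n=u$ for every $\varphi$.

Conversely, let $(\beta_n)$ be consistent for every $\varphi$. For $a,b\in\Omega$ put

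$$\Delta_n(a,b)=d_n\Big(\frac{a+2b}3\Big)^2-d_n\Big(\frac{2a+b}3\Big)^2.$$

We claim that $\sup_n\Delta_n(a,b)/\beta_n<\infty$. Otherwise $a\ne b$, and the quotient tends to infinity along a subsequence. Let $\varphi$ be the indicator function of $[a,b]$, and let $f=b$. By convexity, along this subsequence $\Phi_n$ exceeds $\Phi_n((2a+b)/3)$ by at least $\Delta_n(a,b)/(2\beta_n)$ throughout $[(a+2b)/3,b]$. The other terms of the model functional are uniformly bounded on $[a,b]$. So eventually $x_n\in[a,(a+2b)/3]$, although the solution of (1) is $b$. This proves the claim.

By Baire's theorem, there is $M$ such that $\Delta_n\le M\beta_n$ for all $n$ on a relative neighborhood of some $(a,b_0)\in\Omega\times\Omega$. If $\Omega$ is not boundedly compact, it contains a sequence $y_k\rightharpoonup y$ with $\|y_k-y\|\to\eta>0$. For a small fixed $t>0$, put

$$b_k=(1-t)b_0+ty_k,\qquad b=(1-t)b_0+ty,$$

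so that all $(a,b_k)$ lie in that neighborhood. Decomposing orthogonally with respect to the finite-dimensional span of $\Omega_n$, we find

$$\lim_{k\to\infty}d_n\big(x+s(y_k-y)\big)^2=d_n(x)^2+s^2\eta^2$$

for all $x$ and $s$. Hence $\Delta_n(a,b)+t^2\eta^2/3\le M\beta_n$. Letting $n\to\infty$ gives a contradiction. □

The functionals in this proof have very small domains. We finally show that the same failure occurs for integral functionals that are finite on all Lipschitz functions, and we locate its onset.

Let $U=(-3,3)^2$, with coordinates $(x,y)$, and let $\Omega=\mathcal H=H_0^1(U)$ with $\|u\|^2=\int_U|\nabla u|^2$. Let the $\Omega_n$ be finite-dimensional subspaces of $\mathcal H$ consisting of Lipschitz functions, such that every $v\in C_c^\infty(U)$ is a $W^{1,\infty}$ limit of functions $v_n\in\Omega_n$. Piecewise linear elements on shape-regular meshes of vanishing size are an example. Condition (A$_1$) holds. For measurable $\omega\ge0$, put

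$$\varphi_\omega(u)=\frac12\int_U\omega|\nabla u|^2.$$

Its domain $D$ is a Hilbert space under the energy norm $(\|u\|^2+2\varphi_\omega(u))^{1/2}$. The model problem is the Dirichlet problem for $-\operatorname{div}((1+\omega)\nabla u)$, posed in $D$.

Let $N:[1,\infty)\to[1,\infty)$ be nondecreasing, with $N(2s)\le cN(s)$. Denote by $\mathcal W_N$ the class of coefficients for which, with some constant $c_\omega$,

$$|\{\omega>N(s)^2\}|\le c_\omega e^{-s},\quad\forall s\ge1.\tag{9}$$

It contains every coefficient that satisfies

$$0\le\omega(x,y)\le N\big(\max\{1,\log(1/|x|)\}\big)^2\quad\text{a.e.}\tag{10}$$

**Theorem 3.5** *Let $(\Omega_n)$ and $N$ be as above.*

(a) *If $\int_1^\infty ds/N(s)=\infty$, then every rule is consistent for $\varphi_\omega$, for every $\omega\in\mathcal W_N$.*

(b) *If $\int_1^\infty ds/N(s)<\infty$, then for every rule there are a coefficient $\omega$ satisfying* (10) *and a nonzero $h\in\mathcal H$ with the following property. For each datum $f$ with $\langle f,h\rangle\ne0$, the solutions of* (2) *in the model problem are bounded, and no subsequence converges weakly to the solution of* (1).

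The choice $N(s)=s^{\gamma/2}$ gives the threshold $\gamma=2$ stated in the abstract.

*Proof of* (a). By Lemma 3.1 and the assumption on $\Omega_n$, it suffices to show that $C_c^\infty(U)$ is dense in $D$ for the energy norm. For $N(s)=s$ this is contained in Zhikov's theorem [19], and we follow the truncation approach used there.

The doubling condition gives $N(t)\le c(t/s)^aN(s)$ for $t\ge s$ and some $a>0$. Thus (9) implies $\omega\in L^2(U)$. Since $i/j\le1+i-j$ for $1\le j\le i$, we also have

$$\sum_{j=1}^i\frac{2^j}{N(j)}\le c\,\frac{2^i}{N(i)}.\tag{11}$$

Fix $u\in D$, take $g$ and $u_\lambda$ from Theorem 2.2, and put $E_i=\{2^i<g\le2^{i+1}\}$. Split $E_i$ according to whether $\omega\le N(4i)^2$. By (9) and the Cauchy–Schwarz inequality,

$$\int_{E_i}(1+\omega)\le cN(i)^2|E_i|+ce^{-2i}.$$

As $g\in L^2$ and $e^2>4$, it follows that

$$M:=\sum_{i\ge1}\frac{4^i}{N(i)^2}\int_{E_i}(1+\omega)<\infty.$$

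For $1\le J\le J'$ define

$$\Sigma=\sum_{j=J}^{J'}\frac1{N(j)},\qquad v=\frac1\Sigma\sum_{j=J}^{J'}\frac{u_{2^j}}{N(j)}.$$

We have $\nabla v=\nabla u$ a.e. on $\{g\le2^J\}$. On $E_i$ with $i\ge J$, only the terms with $j\le i$ can have a gradient different from $\nabla u$. By (11), $|\nabla v-\nabla u|\le|\nabla u|+c2^i/(\Sigma N(i))$ there. Therefore

$$\int_U(1+\omega)|\nabla v-\nabla u|^2\le2\int_{\{g>2^J\}}(1+\omega)|\nabla u|^2+\frac{cM}{\Sigma^2}.$$

Let $J'\to\infty$, so that $\Sigma\to\infty$, and then let $J\to\infty$. This shows that Lipschitz functions vanishing on $\partial U$ are dense in $D$. Rescaling and mollification approximate each such function in $\mathcal H$ by elements of $C_c^\infty(U)$ with uniformly bounded gradients. Since $\omega\in L^1$, they also converge in the energy norm. □

*Proof of* (b). We construct $\omega$ together with a nonzero continuous linear functional $L$ on $D$ that tends to zero along the solutions of (2).

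*Step 1: the scales.* Let $a_k=\sup\{s\ge1:N(s)<2^k\}$, with $a_k=1$ if the set is empty. Then

$$\sum_{k\ge1}2^{-k}(a_k-1)\le\int_1^\infty\frac{2\,ds}{N(s)}<\infty.$$

Choose $n_1<n_2<\cdots$ with $\beta_n\le4^{-m}$ for $n\ge n_m$. Since each $\Omega_n$ is finite-dimensional, we can choose $1\le k_1<k_2<\cdots$ such that

$$\|\nabla v\|_{L^2(\{|x|<e^{-k_m}\})}\le2^{-m}\|v\|,\quad\forall v\in\Omega_n,\ n<n_{m+1}.\tag{12}$$

For $k\ge0$, put $\tau_k=a_{k+1}+2^{k-m}$ if $k=k_m$, and $\tau_k=a_{k+1}$ otherwise. Then $\tau_k\ge1$, and

$$T_k:=\sum_{j\ge k}2^{-j}\tau_j<\infty,\qquad T_k\to0,\qquad\frac{2^{k_m}}{\tau_{k_m}}\le2^m.\tag{13}$$

Set $r_0=1$ and $r_{k+1}=r_ke^{-\tau_k}$. For $k\ge1$ we have $r_k\le e^{-k}$ and $r_k\le e^{-a_k}$.

*Step 2: the coefficient.* Starting from $[0,1]$, repeatedly replace each interval of length $r_k$ by its two end intervals of length $r_{k+1}$. Let $K$ be the resulting Cantor set. For $y\in(-3,3)$ put

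$$\rho(y)=\min\{1,\operatorname{dist}(y,K)\},\qquad Y_k=\{y:r_{k+1}<\rho(y)\le r_k\}.$$

Define $\omega=4^k$ on $\{y\in Y_k,\ |x|<\rho(y)\}$ for $k\ge0$, and $\omega=0$ elsewhere. If $\omega(x,y)=4^k>N(s)^2$, then $k\ge1$ and $s\le a_k$, so $|x|<r_k\le e^{-s}$. This proves (10).

The set $K$ is covered by $2^{k+1}$ intervals of length $r_{k+1}$. Hence

$$|\{y:\rho(y)\le t\}|\le6\cdot2^kt,\quad\forall t\ge r_{k+1}.\tag{14}$$

Writing $1/\rho=1/r_k+\int_\rho^{r_k}t^{-2}dt$ on $Y_k$, we obtain

$$\int_{Y_k}\frac{dy}{\rho(y)}\le6\cdot2^k(1+\tau_k)\le12\cdot2^k\tau_k.\tag{15}$$

*Step 3: the functional.* For a $1$-Lipschitz function $\zeta:(-3,3)\to[0,1]$, define

$$b_\zeta(x,y)=\frac1{2\zeta(y)}\Big(\frac{x\zeta'(y)}{\zeta(y)},1\Big)\quad\text{if }|x|<\zeta(y),$$

and $b_\zeta=0$ elsewhere. If $\inf\zeta>0$, then

$$\int_Ub_\zeta\cdot\nabla u=0,\quad\forall u\in\mathcal H.\tag{16}$$

Indeed, for $u\in C_c^\infty(U)$ the integral in $x$ is the derivative of the compactly supported Lipschitz function $y\mapsto\frac12\int_{-1}^1u(s\zeta(y),y)\,ds$. The general case follows by density, because $b_\zeta$ is bounded.

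Put $L(u)=\int_Ub_\rho\cdot\nabla u$ for $u\in D$. Since $\int|b_\rho|^2dx\le1/\rho$, (15) and the Cauchy–Schwarz inequality give

$$\int_{\{\rho\le r_k\}}|b_\rho\cdot\nabla u|\le\big(24\,T_k\,\varphi_\omega(u)\big)^{1/2}.\tag{17}$$

The case $k=0$ shows that $L$ is well defined and continuous on $D$.

*Step 4: $L$ is nonzero.* Let $\mu$ be the probability measure on $K$ that gives mass $2^{-k}$ to each interval of generation $k$. Let $\psi$ be its distribution function, which is continuous. As in Ref. [4], we extend it by averaging:

$$\tilde u(x,y)=\frac12\int_{-1}^1\psi(y+sx)\,ds.$$

This function is continuous, and it is $C^1$ for $x\ne0$. Differentiating, with $I=[y-|x|,y+|x|]$, gives

$$|\nabla\tilde u(x,y)|\le\mu(I)/|x|.$$

If $|x|\le r_k$, then $I$ meets at most four intervals of generation $k$, so $\mu(I)\le4\cdot2^{-k}$. Also $\int_{\mathbb R}\mu(I)\,dy=2|x|$. Thus

$$\int_{\{r_{k+1}<|x|\le r_k\}}|\nabla\tilde u|^2\le16\cdot2^{-k}\tau_k.$$

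By (13) and continuity across $x=0$, we have $\tilde u\in H^1(U)$. Moreover, $\nabla\tilde u=0$ on $\{|x|<\rho(y)\}$, since $I$ misses $K$ there.

Take $\chi\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and let $u^0(x,y)=\chi(x)\chi(y)\tilde u(x,y)$. On $\{|x|<\rho(y)\}$, its gradient is $(0,\chi'(y))$ for $y>2$ and zero for $y<2$. For $y>2$ we have $\rho=1$. Hence $u^0\in D$ and

$$L(u^0)=\int_2^3\chi'(y)\,dy=-1.$$

*Step 5: $L$ is controlled by a thin strip.* Fix $k\ge1$, $u\in D$ and $t\in[r_{k+1},r_k]$. Put $R_t=\{\rho(y)\le t,\ |x|<t\}$. Subtracting (16) with $\zeta=\max\{\rho,t\}$ from the definition of $L$ yields

$$L(u)=\int_{\{\rho\le t\}}b_\rho\cdot\nabla u-\frac1{2t}\int_{R_t}\partial_yu.$$

Average this identity over $[r_{k+1},r_k]$ with the probability measure $dt/(\tau_kt)$. The last term becomes $-\int_Uq\,\partial_yu$, where

$$q=\frac1{2\tau_k}\int_{r_{k+1}}^{r_k}\mathbf 1_{R_t}\,\frac{dt}{t^2}.$$

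The sets $R_t$ increase with $t$, and $|R_t|\le12\cdot2^kt^2$ by (14). Therefore

$$\|q\|_{L^2}^2=\frac1{2\tau_k^2}\int_{r_{k+1}}^{r_k}\frac{|R_t|}{t^2}\int_t^{r_k}\frac{ds}{s^2}\,dt\le\frac{6\cdot2^k}{\tau_k}.$$

Together with (17), this gives

$$|L(u)|\le\big(24\,T_k\,\varphi_\omega(u)\big)^{1/2}+\Big(\frac{6\cdot2^k}{\tau_k}\Big)^{1/2}\|\nabla u\|_{L^2(\{|x|<r_k\})}.\tag{18}$$

*Step 6: conclusion.* Let $u_n$ solve (2) in the model problem. By (7) with $z=0$, the sequence $(u_n)$ is bounded in $D$ and $d_n(u_n)\le c\sqrt{\beta_n}$. For $n_m\le n<n_{m+1}$, apply (12) to $P_nu_n$ to get

$$\|\nabla u_n\|_{L^2(\{|x|<r_{k_m}\})}\le d_n(u_n)+2^{-m}\|u_n\|\le c2^{-m}.$$

By (18) and (13),

$$|L(u_n)|\le c\,T_{k_m}^{1/2}+c\,2^{-m/2}\longrightarrow0.$$

A subsequence that converges weakly in $\mathcal H$ also converges weakly in $D$, because it is bounded there. So $L$ vanishes at every weak cluster point of $(u_n)$.

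Let $h\in D$ represent $L$ in the energy inner product. By Step 4, $h\ne0$. Testing the equation for the solution $u$ of (1) with $h$, we obtain

$$L(u)=\int_U(1+\omega)\nabla u\cdot\nabla h=\langle f,h\rangle.$$

If this number is nonzero, then $u$ is not a weak cluster point of $(u_n)$. □

By Theorem 3.4(a), the coefficient just constructed does admit a consistent rule. Theorem 3.5(b) shows that such a rule cannot be chosen from the spaces $\Omega_n$ and the bound (10) alone.

## References

1. Alber, Y.I.: The penalty method for variational inequalities with nonsmooth unbounded operators in Banach space. Numer. Funct. Anal. Optim. **16**, 1111–1125 (1995)
2. Azé, D., Penot, J.-P.: Operations on convergent families of sets and functions. Optimization **21**, 521–534 (1990)
3. Babuška, I., Osborn, J.E.: Can a finite element method perform arbitrarily badly? Math. Comp. **69**, 443–462 (2000)
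4. Balci, A.Kh., Diening, L., Surnachev, M.: New examples on Lavrentiev gap using fractals. Calc. Var. Partial Differential Equations **59**, 180 (2020)
5. Ball, J.M., Knowles, G.: A numerical method for detecting singular minimizers. Numer. Math. **51**, 181–197 (1987)
6. Bianchi, M., Kassay, G., Pini, R.: Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. **29**, 175–190 (2021)
7. Browder, F.E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. **11**, 251–294 (1972)
8. Carstensen, C., Ortner, C.: Analysis of a class of penalty methods for computing singular minimizers. Comput. Methods Appl. Math. **10**, 137–163 (2010)
9. Diening, L., Málek, J., Steinhauer, M.: On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications. ESAIM Control Optim. Calc. Var. **14**, 211–232 (2008)
10. Djafari Rouhani, B., Khan, A.A., Raciti, F.: Penalization and regularization for multivalued pseudo-monotone variational inequalities with Mosco approximation on constraint sets. J. Glob. Optim. **40**, 147–153 (2008)
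11. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
12. Gariboldi, C., Ochal, A., Sofonea, M., Tarzia, D.A.: A convergence criterion for elliptic variational inequalities. Appl. Anal. **103**, 1810–1830 (2024)
13. McLinden, L., Bergstrom, R.C.: Preservation of convergence of convex sets and functions in finite dimensions. Trans. Amer. Math. Soc. **268**, 127–142 (1981)
14. Menaldi, J.-L., Rautenberg, C.N.: On some quasi-variational inequalities and other problems with moving sets. J. Convex Anal. **28**, 629–654 (2021)
15. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
16. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
17. Shapiro, H.S.: Some negative theorems of approximation theory. Michigan Math. J. **11**, 211–217 (1964)
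18. Zhikov, V.V.: Weighted Sobolev spaces. Sb. Math. **189**, 1139–1170 (1998)
19. Zhikov, V.V.: Density of smooth functions in weighted Sobolev spaces. Dokl. Math. **88**, 669–673 (2013)
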